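# Litter Size and Minimax Estimation of the Branching Rate in Discretely Observed Branching Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A stationary system of diffusing particles in $\mathbb R^d$, with subcritical branching and immigration, is recorded without labels at times $0,\Delta,\dots,n\Delta=t$. The branching rate is unknown and has Hölder smoothness $\beta\ge1$. The motion (Brownian with a smooth bounded gradient drift), the immigration and the reproduction law are known and regular, and the largest possible litter has finite size $K$. We determine the minimax rate in integrated squared error over a cube, uniformly in $0<\Delta\le1$. The rate $t^{-\beta/(2\beta+d)}$ is attainable if and only if $\Delta=O(t^{-2/(2\beta+d)})$. Beyond this threshold the rate depends on $K$. On the line, for fixed $\Delta$, it is $n^{-\beta/(2\beta+5)}$ without reproduction, $n^{-\beta/(2\beta+4)}$ for $K=2$, $(n/\log n)^{-\beta/(2\beta+3)}$ for $K=3$, and $n^{-\beta/(2\beta+3)}$ for $K\ge4$.

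*Key words:* branching diffusions, discrete observation, ill-posed problems, minimax lower bounds

## 1. Introduction

Branching diffusions describe populations whose members move, reproduce and die at rates that vary from place to place. Höpfner, Hoffmann & Löcherbach (2002) studied non-parametric estimation of the branching rate $\kappa$ for an ergodic system on the line, observed continuously over $[0,t]$. They proved that the minimax rate over a Hölder class of order $\beta$ is $t^{-\beta/(2\beta+1)}$. Their estimator smooths the positions of the branching events, and these positions are lost when the population is recorded only at isolated times.

Discrete observation of this model was considered by Brandt (2005), Berg (2015) and Hammer, Höpfner & Berg (2019). These works reconstruct particle identities at high frequency, and the last two use the reconstruction to estimate the diffusion coefficient. For a single scalar diffusion, Gobet, Hoffmann & Reiß (2004) showed that low-frequency estimation is an ill-posed problem, and Chorowski (2018) treated volatility estimation across frequencies. Related inverse problems arise when a division rate is recovered from a stationary size distribution (Doumic *et al.*, 2012), or a diffusivity from killing positions (Nickl & Seizilles, 2025). To our knowledge, no minimax rate for $\kappa$ under discrete observation has been established.

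### 1.1. The observation scheme

Particles diffuse independently. A particle at $x$ dies at rate $\kappa(x)$ and is replaced on the spot by a litter of at most $K$ offspring. Immigrants arrive according to a Poisson process. At times $0,\Delta,\dots,n\Delta$ we see the unordered positions of the living particles, and nothing else.

### 1.2. Objectives

We ask how far the continuous observation in Höpfner *et al.* (2002) can be thinned before their rate is lost, and which rate replaces it. The second answer involves the reproduction law, which has no effect on their rate.

The following heuristic explains why. Perturb $\kappa$ by an oscillating bump of height $\varepsilon$ and width $h\ll\sqrt\Delta$. A birth can be located to within $h$ only if it occurs within time $h^2$ of an observation. The bump therefore changes the expected number of clusters of $K$ particles in its support by about $\varepsilon h^{d+2}$. Older litters also form such clusters: a litter of age $s>h^2$ has diameter below $h$ with probability about $(h^2/s)^{(K-1)d/2}$. The squared signal-to-noise ratio per observation is thus
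$$\varepsilon^2h^{d+4}\Big/\int_0^\Delta(1\wedge h^2/s)^{(K-1)d/2}\,ds .$$
The denominator is a truncated Green function for the relative motion of $K$ siblings. Its order differs according as $(K-1)d$ is $1$, $2$, or at least $3$. We prove that this ratio determines the minimax rate.

### 1.3. Organization of the paper

Section 2 gives the estimator, the upper bound (theorem 1) and the matching lower bound (theorem 2). Section 3 collects the probabilistic tools. The main one, lemma 3, bounds the information carried by an event whose time and place are hidden. The theorems are proved in section 4, and three auxiliary lemmata in the appendix.

## 2. Statistical setting and main results

### 2.1. Model and assumptions

The configuration $\varphi_s$ is a finite point measure on $\mathbb R^d$, so that $\varphi_s(1)$ is the number of particles.

**Assumption 1.** *Particles move according to $d\xi=b(\xi)\,ds+dW$, where $b=\nabla U$ is smooth and bounded together with all its derivatives. The generator of the motion is denoted by $A$.*

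**Assumption 2.** *A particle dying at $x$ leaves $k\in\{0,2,\dots,K\}$ offspring at $x$ with probability $p_k(x)$. Each $p_k$ belongs to $C_b^2$ and is either identically zero or bounded away from zero, and $p_K\not\equiv0$. The mean $\rho=\sum kp_k$ satisfies $\sup\rho<1$. Pure death, $K=0$, is allowed.*

**Assumption 3.** *Immigration is Poisson with intensity $ds\,\pi(dx)$, where $\pi\ne0$ has a smooth, compactly supported density.*

Fix $\beta\ge1$, $L>0$ and $0<\kappa_-<\kappa_+$. Let $\mathcal H$ be the class of functions $\kappa:\mathbb R^d\to[\kappa_-,\kappa_+]$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. This class is convex, and its members are uniformly Lipschitz.

Only $\kappa\in\mathcal H$ is unknown. Under $\mathbb E^\kappa$ the process is stationary with marginal law $m$. Under $\mathbb E^\kappa_x$ it starts from one particle at $x$. Constants $c,C>0$ depend only on the known quantities.

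Put $D=(K-1)^+d$ and
$$\omega_T(v)=\int_0^T(1\wedge v/s)^{D/2}ds,\qquad J(T)=\frac{h^d\,(h^2\wedge T)^2}{\omega_T(h^2)} .$$
The function $\omega_T(v)$ is non-decreasing in $v$. The ratios $\omega_T(v)/v$ and $\omega_T(v)/T$ are non-increasing in $v$ and $T$ respectively. Define $h=h(n,\Delta)$ as the unique solution of
$$n\,h^{2\beta}J(\Delta)=1.\tag{1}$$
For $\Delta\le1$ we have $h^d\Delta(1\wedge h^4)\le J(\Delta)\le h^d\Delta$. Hence $th^{2\beta+d}\ge1$, and $h\to0$ as $t\to\infty$, uniformly in $\Delta$.

### 2.2. Construction of the estimator

Let $\eta>0$ be a small constant. We distinguish four cases, and in the first three we introduce two lengths $\ell<H$.

| Case | Conditions | $\ell$ | $H$ |
|---|---|---|---|
| I | $\Delta<h^2$ | $h$ | $h/\eta$ |
| II | $h^2\le\Delta$, $K\ge2$ | $\eta h$ | $h$ |
| III | $h^2\le\Delta\le\eta^2$, $K=0$ | $\eta^3h$ | $h$ |
| IV | $h^2\le\Delta$, $\eta^2<\Delta$, $K=0$ | | |

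Partition $\mathbb R^d$ into cubes $Q$ of side $\ell$ and centre $x_Q$. Let $Q(a)$ be the cube containing $a$. In cases I and III we count particles, using
$$Y_a(x,\varphi)=\frac{1_{Q(a)}(x)\,\varphi(1)}{(h^2\wedge\Delta)\,\ell^d}.$$

In case II we use clusters. Fix a smooth non-zero function $\chi_0:\mathbb R^d\to[0,1]$ supported in the unit ball, and put $\chi=\chi_0((\cdot-a)/\ell)$. Write $\varphi^{(j)}(f_1,\dots,f_j)$ for the sum of $f_1(x_1)\cdots f_j(x_j)$ over ordered $j$-tuples of distinct particles. Set
$$Y_a(x,\varphi)=\ell^{-d}\,1_{\{|x-a|\le1\}}\Big(\varphi(\chi^K),\ -K\varphi^{(K)}(A\chi,\chi,\dots,\chi)\Big).$$
Applying the generator to a test function is in the spirit of Hansen & Scheinkman (1995).

In cases I–III let $\Psi_a^\kappa(x)=\mathbb E_x^\kappa Y_a(x,\varphi_\Delta)$. Let $E_Q$ be the set of configurations that consist of a single particle, located in $Q$. With $c_0,\alpha_0$ from lemma 2 below, put
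$$n_Q=\big\lceil\tfrac12c_0n\ell^de^{-\alpha_0|x_Q|}\big\rceil,\qquad \|f\|^2=\int|f(a)|^2e^{-\alpha|a|}da,\qquad\alpha=\alpha_0+1 .$$
For the first $n_Q$ indices $i<n$ with $\varphi_{i\Delta}\in E_Q$, set $w_i=\ell^d/n_Q$ and let $X_i$ be the position of the particle. All other indices receive weight zero. Define
$$Z^\kappa(a)=\sum_iw_i\big(Y_a(X_i,\varphi_{(i+1)\Delta})-\Psi^\kappa_a(X_i)\big).$$
The map $\kappa\mapsto\|Z^\kappa\|$ is continuous for locally uniform convergence. We can therefore choose $\hat\kappa$ measurably from a countable dense subset of $\mathcal H$, with $\|Z^{\hat\kappa}\|\le\inf_{\mathcal H}\|Z^\kappa\|+h^\beta$.

In case IV let $f_a=h^{-d}f((\cdot-a)/h)$. Here $f$ is smooth, is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil$. With $\bar\varphi=n^{-1}\sum_{i<n}\varphi_{i\Delta}$ and a small constant $c_1>0$, set
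$$\hat\kappa(a)=\frac{\bar\varphi(Af_a)+\pi(f_a)}{\bar\varphi(f_a)\vee c_1}.$$

### 2.3. Main results

Let $I$ be a fixed compact cube with non-empty interior.

**Theorem 1.** *Under assumptions 1–3 there are $C$ and $t_0$ such that, whenever $0<\Delta\le1$ and $n\Delta\ge t_0$,*
$$\sup_{\kappa\in\mathcal H}\mathbb E^\kappa\int_I(\hat\kappa-\kappa)^2\le Ch^{2\beta}.$$

**Theorem 2.** *Under assumptions 1–3 there are $c>0$ and $t_0$ such that, whenever $0<\Delta\le1$ and $n\Delta\ge t_0$, every estimator $\tilde\kappa$ based on $\varphi_0,\varphi_\Delta,\dots,\varphi_{n\Delta}$ satisfies*
$$\sup_{\kappa\in\mathcal H}\mathbb E^\kappa\int_I(\tilde\kappa-\kappa)^2\ge ch^{2\beta}.$$
*This remains true if the ancestry of each particle in the preceding configuration is revealed.*

For $h^2\le\Delta$, the order of $\omega_\Delta(h^2)$ is $\Delta$, $h\sqrt\Delta$, $h^2\log(e\Delta/h^2)$ or $h^2$, according as $D=0$, $1$, $2$ or $D\ge3$. Solving (1) gives the following.

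**Corollary 1.** *Under assumptions 1–3, for $0<\Delta\le1$, the minimax rate $h^\beta$ has the order of the larger of $t^{-\beta/(2\beta+d)}$ and*
$$\begin{cases}(\Delta^2/t)^{\beta/(2\beta+d+4)},&D=0,\\[2pt](\Delta^{3/2}/t)^{\beta/(2\beta+4)},&D=1,\\[2pt]\big(\Delta\log(e+\Delta t^{2/(2\beta+d)})/t\big)^{\beta/(2\beta+d+2)},&D=2,\\[2pt](\Delta/t)^{\beta/(2\beta+d+2)},&D\ge3.\end{cases}$$
*In particular, $t^{-\beta/(2\beta+d)}$ is attainable if and only if $\Delta=O(t^{-2/(2\beta+d)})$.*

*Remark 1.* On the line, the results extend to $d\xi=b\,ds+\sigma\,dW$ with $b,\sigma\in C_b^\infty$ and $\inf\sigma>0$. The change of variable $x\mapsto\int_0^x1/\sigma$ gives assumption 1 and maps $\mathcal H$ into another Hölder class. The alternatives of section 4.3 pull back into $\mathcal H$ when their height is small enough.

*Example 1* (Binary branching Brownian motion). Take $b=0$, $K=2$ and $\Delta$ fixed. The rate is $n^{-\beta/(2\beta+4)}$ for $d=1$, $(n/\log n)^{-\beta/(2\beta+4)}$ for $d=2$, and $n^{-\beta/(2\beta+d+2)}$ for $d\ge3$. On the line, the degree of ill-posedness is thus $3/2$, against $2$ for pure death. Passing from the line to the plane costs only a logarithm.

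## 3. Probabilistic tools

### 3.1. Transition kernels and the invariant law

Let $g_s$ be the density of $\mathcal N(0,sI_d)$, and let $P^V_s(x,y)$ be the transition density of $\xi$ killed at rate $V$. The mean semigroup of a family is $M_s=P_s^{\kappa(1-\rho)}$. It satisfies $M_s1\le e^{-\gamma s}$ with $\gamma=\kappa_-(1-\sup\rho)$. The first lemma is classical.

**Lemma 1.** *Let $V\ge0$ be bounded and Lipschitz, and let $\lambda>1$. For $s\le1$, with all Gaussian densities evaluated at $y-x$,*
$$c\,g_{s/\lambda}\le P^V_s(x,y)\le Cg_{\lambda s},\qquad|P_s^V(x,y)-g_s|\le C\sqrt s\,g_{\lambda s},\qquad|\partial_sP^V_s(x,y)|\le Cs^{-1}g_{\lambda s}.$$
*Derivatives of order $j\le2$ in $x$, or in $y$, are bounded by $Cs^{-j/2}g_{\lambda s}$. The constants depend on $V$ only through its supremum and its Lipschitz constant.*

**Lemma 2.** *The following hold uniformly in $\kappa\in\mathcal H$ and $\ell,\Delta\le1$.*

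*(a) The stationary mean density $\bar m=\int_0^\infty\pi M_s\,ds$ is bounded, and it is bounded away from zero on compact sets.*

*(b) There are $c,c_0,\alpha_0>0$ with $m(\{\emptyset\})\ge c$ and $m(E_Q)\ge c_0\ell^de^{-\alpha_0|x_Q|}$.*

*(c) The probability that fewer than $n_Q$ indices $i<n$ have $\varphi_{i\Delta}\in E_Q$ is at most $Ce^{\alpha_0|x_Q|}/(t\ell^d)$.*

### 3.2. The information carried by one hidden event

Let $\psi=(\partial_1^2\chi_0)((\cdot-a)/h)$. It is supported in the ball $B$ of radius $h$ about $a$.

Consider a particle that starts at $y_0$ and branches at an unknown time $s<T$ and place $z$ into $k$ offspring. The $j$th offspring is seen at $y_j$ at time $T+\tau_j$. Here $0\le k\le K\vee1$, $T\le1$ and $\tau_j\in[0,1-T]$, with $\tau_1=0$ if $k\ge1$.

Put $v_0=s$ and $v_j=T-s+\tau_j$. Let $p$ be the constant $1$ or one of the non-zero $p_i$. For $y=(y_0,\dots,y_k)$ define
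$$\Gamma_s(z,y)=p(z)P^\kappa_{v_0}(y_0,z)\prod_{j=1}^kP^\kappa_{v_j}(z,y_j),\qquad F^f(y)=\int_0^T\!\!\int f(z)\,\Gamma_s(z,y)\,dz\,ds .$$

**Lemma 3.** *Uniformly in $\kappa\in\mathcal H$, $a$, $T$ and $(\tau_j)$,*
$$\int\frac{F^\psi(y)^2}{F^1(y)}\,dy\le CJ(T).$$

*Proof.* Take $\lambda=5/4$, so that $\lambda^3<2$. For fixed $s$ write $\sigma=\min_jv_j$, $\zeta=1\wedge h^2/\sigma$, and
$$\Gamma^+=\prod_{j=0}^kg_{\lambda v_j}(y_j-z),\qquad\Gamma^-=\prod_{j=0}^kg_{v_j/\lambda^2}(y_j-z).$$

(1) Lemma 1, with two integrations by parts when $\sigma>h^2$, gives
$$\Big|\int\psi\,\Gamma_s\,dz\Big|\le C\zeta\int_B\Gamma^+dz.\tag{2}$$

(2) We claim that
$$F^1(y)\ge c\,\omega_T(\sigma)\int\Gamma^-dz.\tag{3}$$
For $k=0$ this follows from $F^1\ge cT$. For $k\ge1$ we use the identity
$$\int\prod_{j=0}^kg_{v_j}(y_j-z)\,dz=\frac{\exp\big(-\frac12\min_z\sum_j|y_j-z|^2/v_j\big)}{(2\pi)^{kd/2}\,\vartheta(v)^{d/2}},\qquad\vartheta(v)=\sum_{i=0}^k\prod_{j\ne i}v_j .$$
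For $0<u<T/10$, put $s'=s+u$ if $s\le T/2$, and $s'=s-u$ otherwise. The corresponding times satisfy $v'_j\ge v_j/\lambda$ for every $j$.

If $s\le T/2$, then $v'_0\le2v_j$ and $v_j'\le v_j$ for $j\ge1$. Hence $\vartheta(v')\le C\prod_{j\ge1}v_j\le C\vartheta(v)$.

If $s>T/2$, then $\sigma=v_1$, $v_0'\le v_0$, $v_1'\le2v_0$, and $v'_1\le v_j'\le(1+u/\sigma)v_j$ for $j\ge1$. Hence
$$\vartheta(v')\le Cv_0\prod_{j\ge2}v_j'\le C(1+u/\sigma)^{k-1}\vartheta(v).$$

In both cases the identity and lemma 1 give
$$\int\Gamma_{s'}\,dz\ge c\,(1+u/\sigma)^{-D/2}\int\Gamma^-dz .$$
Integrating over $u$ proves (3), since the right side decreases in $u$.

(3) As a function of $z$, $\Gamma^-$ is a multiple of a Gaussian density with variance at least $c\sigma$. Thus $\int_B\Gamma^-dz\le C\zeta^{d/2}\int\Gamma^-dz$. By (2), (3) and the Cauchy–Schwarz inequality,
$$\int\frac{(\int\psi\,\Gamma_s\,dz)^2}{F^1}\,dy\le\frac{C\zeta^{2+d/2}}{\omega_T(\sigma)}\int_B\!\int\frac{(\Gamma^+)^2}{\Gamma^-}\,dy\,dz\le\frac{Ch^d\zeta^{2+d/2}}{\omega_T(\sigma)} .$$
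The inner integral is a finite constant because $\lambda^3<2$.

(4) The map $s\mapsto\sigma$ is at most two-to-one, with slope $\pm1$. Minkowski's inequality therefore yields
$$\Big(\int\frac{(F^\psi)^2}{F^1}\,dy\Big)^{1/2}\le Ch^{d/2}\int_0^T\frac{(1\wedge h^2/\sigma)^{1+d/4}}{\omega_T(\sigma)^{1/2}}\,d\sigma .$$
Let $v=h^2\wedge T$. We have $\omega_T(\sigma)\ge(1\wedge\sigma/v)\,\omega_T(v)$ and $\omega_T(v)=\omega_T(h^2)$. The last integral is therefore at most $(2+4/d)\,v\,\omega_T(h^2)^{-1/2}$. ∎

### 3.3. Moments of small clusters

We recall the classical factorial moment formulae, which follow by conditioning on the first branching event (for general versions see Harris & Roberts, 2017). Let $\rho_j(x)$ be the $j$th factorial moment of $(p_k(x))_k$. Given bounded $f_1,\dots,f_j$, put $\Phi_{\{i\}}(s)=M_sf_i$. For $S\subset\{1,\dots,j\}$ with $|S|\ge2$, put
$$\Phi_S(s)=\int_0^sM_{s-u}\Big(\kappa\sum_{\mathcal P}\rho_{|\mathcal P|}\prod_{S'\in\mathcal P}\Phi_{S'}(u)\Big)du,\tag{4}$$
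where $\mathcal P$ runs over the partitions of $S$ into at least two blocks. With $\iota_S=\int_0^\Delta\pi(\Phi_S(s))\,ds$,
$$\mathbb E_x^\kappa\varphi_\Delta^{(j)}(f_1,\dots,f_j)=\sum_{\mathcal P}\Big(\prod_{S\in\mathcal P}\iota_S+\sum_{S\in\mathcal P}\Phi_S(\Delta)(x)\prod_{S'\in\mathcal P\setminus\{S\}}\iota_{S'}\Big),\tag{5}$$
where $\mathcal P$ now runs over all partitions of $\{1,\dots,j\}$.

The *single-litter terms* are those with one block in (5) and with the partition into singletons in (4).

Suppose that $\ell^2\le\Delta$ and that $\ell$ is small. For a fixed $\lambda\ge2$, put
$$G_s=\ell^dg_{\lambda(s+\ell^2)}(\cdot-a),\qquad q(s)=(1\wedge\ell^2/s)^{d/2},\qquad\Lambda=\log(1/\ell).$$
Then $\int G_s=\ell^d$, $\int_0^1q\le2\ell$ and $\int_0^\infty q(s)(s+\ell^2)^{-1}ds\le C$. By lemma 1,
$$G_s\le Cq(s),\qquad M_uG_s\le CG_{s+u},\qquad\chi\le CG_0,\qquad|M_sA\chi|\le\frac{CG_s}{s+\ell^2}.\tag{6}$$
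The last bound uses integration by parts when $s>\ell^2$.

**Lemma 4.** *Let $K\ge2$.*

*(a) If $|f_i|\le CG_0$ for all $i$ and $j\le2K$, then (5) is bounded in absolute value by $C(G_\Delta(x)+\ell^d)$. If moreover $j\ge K$, it is bounded by $C\omega_\Delta(\ell^2)(G_\Delta(x)+\ell^d)$.*

*(b) For $(f_1,\dots,f_K)=(A\chi,\chi,\dots,\chi)$, the single-litter terms are bounded by $C(G_\Delta(x)+\ell^d)$. All other terms are bounded by $C\ell\Lambda(G_\Delta(x)+\ell^d)$.*

*Proof.* (a) Induction in (4) shows that, for $|S|\ge2$,
$$|\Phi_S(s)|\le C\Big(\int_0^\Delta q^{|S|-1}+\ell^2\Big)G_s\le C\ell\,G_s .$$
Indeed, the partition into singletons gives the integral. Any other partition has a non-singleton block, which gives one factor $\ell$, and $\int q$ gives a second.

In (5), therefore, one block contributes $C(G_\Delta+\ell^d)$ and each further block contributes $C\ell^d\Delta$. A non-singleton block contributes an extra factor $\ell$. Apart from $C(G_\Delta+\ell^d)$, each term is thus bounded by $\int_0^\Delta q^{j-1}+\ell^2$, by $(\ell^d\Delta)^{j-1}$, or by $\ell^2$. For $j\ge K$, all three are at most $2\omega_\Delta(\ell^2)$.

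(b) Let $1\in S$ and $|S|\ge2$. In (4), the partition into singletons contributes at most $CG_s\int q(u)(u+\ell^2)^{-1}du\le CG_s$. By induction, any other partition contributes at most $C\ell G_s$. The factor $\ell$ comes from $\int q$ if $\{1\}$ is not a block, and from a non-singleton block otherwise.

Now take a partition in (5) with several blocks. The block containing $1$ contributes at most $CG_\Delta/\Delta$ if it is attached to $x$, and at most $C\ell^d\Lambda$ otherwise. The remaining blocks contribute at most $C\ell^d\Delta$ in the first case and $C(G_\Delta+\ell^d)$ in the second. ∎

## 4. Proofs

### 4.1. Preliminaries

In sections 4.1 and 4.2, $C$ does not depend on $\eta$, while $C_\eta$ may. We first fix $\eta$ small, and then take $t$ so large that $H\le\eta$ and $\ell\Lambda^2\le\eta$.

For $\kappa,\kappa'\in\mathcal H$ write $\delta=\kappa-\kappa'$, and mark with a prime the objects built from $\kappa'$. Put
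$$\delta^*(a)=\operatorname*{ess\,sup}_{|z-a|\le H}\big(|\delta(z)|+H|\nabla\delta(z)|\big).$$
Taylor expansion and equivalence of norms on polynomials show that $\delta^*(a)\le CH^{-d}\int_{|z-a|\le H}|\delta|+CH^\beta$. This gives the first of the two inequalities
$$\|\delta^*\|\le C(\|\delta\|+H^\beta),\qquad|\delta(z)-\delta(a)|\le\frac{|z-a|}H\big(\delta^*(a)+\delta^*(z)\big).\tag{7}$$
The second follows by treating $|z-a|\le H$ and $|z-a|>H$ separately.

We write $f=\mathcal O(\varepsilon)$ if $\|f\|\le C\varepsilon\|\delta^*\|$. This holds whenever $|f|\le R*\delta^*$ for a positive measure $R$ whose *weighted mass* $\int e^{\alpha|z|}R(dz)$ is at most $C\varepsilon$.

Call $\mu$ a *grid measure* if it is positive and $\mu(Q)=\ell^d$ for every $Q$. Write $\mu\Psi^\kappa$ for the function $a\mapsto\int\Psi^\kappa_a\,d\mu$. For a function $F$ of $x$, let $[F]=\sum_Q\ell^d\sup_Q|F|$.

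**Lemma 5.** *In cases I–III, theorem 1 follows if, for all $a$, all $\kappa,\kappa'\in\mathcal H$ and all grid measures $\mu$,*

*(i) $[\operatorname{Var}^\kappa_xY_a(x,\varphi_\Delta)]\le C_\eta/J(\Delta)$, for each component of $Y_a$;*

*(ii) $[\Psi_a^\kappa-\Psi_a^{\kappa'}]^2\le C_\eta\,th^{2\beta+d}$;*

*(iii) $\|\delta\|\le C_\eta\|\mu\Psi^\kappa-\mu\Psi^{\kappa'}\|+C\sqrt\eta\,\|\delta^*\|$.*

### 4.2. Proof of theorem 1

**Cases I and III, conditions (i) and (ii).** Let $e(x)=\mathbb E_x^{\kappa'}\varphi_\Delta(1)-\mathbb E_x^\kappa\varphi_\Delta(1)$. By Duhamel's formula,
$$e=e_\Delta+\int_0^\Delta\pi(e_s)\,ds,\qquad e_s=M_s'1-M_s1=\int_0^sM_u\big((1-\rho)\,\delta\,M'_{s-u}1\big)du.\tag{8}$$
Since $\pi$ has a bounded density with compact support, the constant term in $e$ is bounded by $C\Delta^2\|\delta\|$.

We have $|e|\le C\Delta$. We also have $\operatorname{Var}_x\varphi_\Delta(1)\le C\Delta$, because $\varphi_s(1)$ makes bounded jumps at rate at most $C(1+\varphi_s(1))$. In both cases $\omega_\Delta(h^2)=\Delta$, so (1) reads $th^{2\beta+d}=\Delta^2/(h^2\wedge\Delta)^2$. Conditions (i) and (ii) follow.

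**Case I, condition (iii).** For $x\in Q(a)$,
$$|\delta(x+y)-\delta(a)|\le\frac{\sqrt d\,\ell+|y|}H\big(\delta^*(a)+\delta^*(a+y)\big).$$
Insert this in (8), and use lemma 1 and $\sqrt\Delta\le\ell=\eta H$. We obtain $\mu\Psi^{\kappa'}-\mu\Psi^\kappa=\varpi\delta+\mathcal O(\eta)$, where $\varpi(a)$ is an average of values of $M_u((1-\rho)M'_{\Delta-u}1)$. Since $\varpi\ge c$, condition (iii) holds.

**Case III, condition (iii).** Here $\rho=0$ and $AM_\Delta1=\kappa M_\Delta1-M_\Delta\kappa$. Therefore
$$Ae=-\delta M_\Delta1+M_\Delta\delta+\kappa'e_\Delta-(M'_\Delta-M_\Delta)\kappa'.\tag{9}$$
Since $\sqrt\Delta\le\eta$, lemma 1, (8) and (9) give
$$e/\Delta-Ae=\delta+R_0*\delta+\mathcal O(\eta),\qquad R_0=\int_0^1(g_{s\Delta}-g_\Delta)\,ds .$$
As $0\le x^s-x\le1-s$ for $x,s\in(0,1]$, the Fourier transform of $R_0$ takes values in $[0,1/2]$. Commuting the convolution with the weight $e^{-\alpha|a|/2}$ costs $C\sqrt\Delta$. Hence $\|R_0*\delta\|\le(\frac12+C\eta)\|\delta\|$.

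Convolve the last display with a smooth mollifier of radius $\eta h$. On the left, integrate by parts. On the right, the change is $\mathcal O(\eta)$ by (7). This gives
$$\|\delta\|\le C(\eta h)^{-2}\|e\|+C\eta\|\delta^*\|.\tag{10}$$

The interior gradient estimate (Gilbarg & Trudinger, 2001, ths. 8.17 and 8.32, rescaled) states that
$$\sup_{|z-a|\le h/2}|\nabla e|\le\frac Ch\Big(h^{-d}\!\int_{|z-a|\le h}e^2\Big)^{1/2}+Ch\sup_{|z-a|\le h}|Ae| .$$
The last supremum is $\mathcal O(1)$ by (9). The $\mu$-average of $e$ over $Q(a)$ equals $h^2(\mu\Psi^{\kappa'}-\mu\Psi^\kappa)(a)$, and $\ell=\eta^3h$. Therefore
$$\|e\|\le h^2\|\mu\Psi^\kappa-\mu\Psi^{\kappa'}\|+C\eta^3\big(\|e\|+h^2\|\delta^*\|\big).$$
Absorbing $C\eta^3\|e\|$ and substituting in (10) proves (iii).

**Case II.** (1) Let $N$ be the number of particles of $\varphi_\Delta$ within distance $\ell$ of $a$, and write $(N)_j$ for falling factorials. The two components of $Y_a$ are bounded by $\ell^{-d}N$ and $C\ell^{-d-2}(N)_K$. Moreover $(N)_K^2\le C\sum_{j=K}^{2K}(N)_j$.

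Since $[1_{\{|\cdot-a|\le1\}}(G_\Delta+\ell^d)]\le C\ell^d$, lemma 4(a) bounds the left side of (i) by $C\ell^{-d-4}\omega_\Delta(\ell^2)\le C_\eta/J(\Delta)$. Lemma 4 also gives $[\Psi_a^\kappa]\le C$, which proves (ii).

(2) Let $\mu_a$ be the restriction of $\mu$ to the unit ball about $a$, and put $\nu_s=\mu_aM_s+\mu_a(1)\int_0^s\pi M_u\,du$. The first component of $\mu\Psi^\kappa$ is
$$S_1^\kappa(a)=\ell^{-d}\nu_\Delta(\chi^K).$$
Call the second component $S_2^\kappa$. Its single-litter terms add up to
$$\ell^{-d}\int_0^\Delta\nu_{\Delta-s}(\kappa\rho_KW_s)\,ds,\qquad W_s=-K(M_sA\chi)(M_s\chi)^{K-1}.\tag{11}$$
By (6), $|W_s|\le Cq(s)G_s/(s+\ell^2)$.

Call an expression *negligible* if its increment between $\kappa'$ and $\kappa$ is $\mathcal O(\sqrt\eta)$. We first show that the other terms of $S_2^\kappa$ are negligible.

Expand them by (4) and (5), and differentiate along the segment from $\kappa'$ to $\kappa$. Each resulting integral contains exactly one factor $\delta(z)$. It comes either from a factor $\kappa$ or from
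$$\dot M_s=-\int_0^sM_{s-u}(1-\rho)\,\delta\,M_u\,du .$$
Majorize $\chi$ and $M_uA\chi$ by (6), the other kernels by Gaussian densities, and $\pi$ by a multiple of Lebesgue measure.

Next, $\mu_a$ can be replaced by Lebesgue measure on the ball of radius $2$ about $a$. To see this, move the initial particle within its cube and translate all the positions of its family with it. The Gaussian kernels are unchanged. The only cost is to replace $|\delta|$ by $\delta^*$ and to enlarge $\lambda$ in $G_s$.

The majorant now commutes with translations, so it has the form $R*\delta^*(a)$. The weighted mass of $R$ is obtained by substituting $e^{\alpha|z-a|}$ for $\delta^*(z)$. This factor is absorbed in $G_s(z)$ by enlarging $\lambda$ once more, and the bounds in the proof of lemma 4(b) apply again.

The one change is that $\dot M_sA\chi$ is now bounded by $C\Lambda G_s$, which costs at most a factor $C\Lambda$. The weighted mass is thus at most $C\ell\Lambda^2\le C\eta$, as required.

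(3) Put $s_0=\ell^2/\eta\le\eta\Delta$. We make three changes in (11). The majorization of step (2) shows that each of them is negligible.

*First, discard $s>s_0$.* A derivative falling on $W_s$ gives weighted mass at most $C\Lambda\int_0^1q\le C\ell\Lambda$. Any other derivative gives at most $C\int_{s_0}^\infty q(s)s^{-1}ds\le C\sqrt\eta$.

*Second, replace $\nu_{\Delta-s}$ by $\nu_\Delta$.* By lemma 1, their densities differ by at most $Cs/\Delta\le C\eta$. This handles the derivatives falling on $\kappa W_s$. For the others, use
$$\dot\nu_s=-\int_0^s\big(\nu_u(1-\rho)\delta\big)M_{s-u}\,du,\qquad|M_{v+s}-M_v|\le C\int_v^{v+s}u^{-1}g_{\lambda u}\,du .$$
The difference $\dot\nu_\Delta-\dot\nu_{\Delta-s}$ then gives weighted mass at most
$$C\Big(s_0+\int_0^1\log(1+s_0/v)\,dv\Big)\le C\sqrt\eta .$$

*Third, replace $\int_0^{s_0}W_s\,ds$ by $\chi^K$.* Since $M_sA\chi=\partial_sM_s\chi+M_s(\kappa(1-\rho)\chi)$,
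$$\chi^K-\int_0^{s_0}W_s\,ds=(M_{s_0}\chi)^K+K\int_0^{s_0}M_s\big(\kappa(1-\rho)\chi\big)(M_s\chi)^{K-1}ds .$$
The right side gives weighted mass at most $C(q(s_0)+\ell)\le C\sqrt\eta$.

(4) Up to negligible terms, $S_2^\kappa$ therefore equals $\ell^{-d}\nu_\Delta(\kappa\rho_K\chi^K)$. By (7) and the Lipschitz continuity of $\kappa'\rho_K$,
$$S_2^\kappa-S_2^{\kappa'}=\varpi\delta+\kappa'\rho_K\,(S_1^\kappa-S_1^{\kappa'})+\mathcal O(\sqrt\eta),\qquad\varpi(a)=\ell^{-d}\nu_\Delta(\rho_K\chi^K).$$
As $\ell\le\eta\sqrt\Delta$, the ball of radius $\sqrt\Delta$ about $a$ has $\mu$-mass at least $c\Delta^{d/2}$. By lemma 1, the density of $\nu_\Delta$ is then at least $c$ on the support of $\chi$. Also $\rho_K=K!\,p_K\ge c$. Hence $\varpi\ge c$, and (iii) follows.

**Case IV.** For smooth compactly supported $f$ we have $\bar m(Af)+\pi(f)=\bar m(\kappa f)$; compare equation (58) of Höpfner *et al.* (2002). By lemma 2(a) and interior elliptic regularity, $\bar m$ lies in a fixed Hölder ball of order $\beta$ near $I$. Hence $\bar\varphi(Af_a)+\pi(f_a)$ and $\bar\varphi(f_a)$ have means $(\kappa\bar m)(a)+O(h^\beta)$ and $\bar m(a)+O(h^\beta)$.

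Without reproduction the trajectories form a Poisson process, so $\operatorname{Cov}(\varphi_0(f),\varphi_s(f))=\bar m(fM_sf)$. For $s\ge\eta^2$ this is at most $C_\eta e^{-\gamma s}(\int|f|)^2$. Both variances are therefore at most $C_\eta/(nh^{d+4})\le C_\eta h^{2\beta}$. Choosing $c_1\le\inf_{\mathcal H}\inf_I\bar m$ completes the proof. ∎

### 4.3. Proof of theorem 2

(1) *Reductions.* As in Höpfner *et al.* (2002), we may start from the void configuration, since $m(\{\emptyset\})\ge c$.

Replacing $(n,\Delta)$ by $(jn,\Delta/j)$ provides more data. With $h$ kept fixed, it multiplies $nJ(\Delta)$ by at most $j^2$, because $TJ(T)$ is non-decreasing. We may thus assume that $\Delta\le\Delta_0$ for a small constant $\Delta_0$, with $nh^{2\beta}J(\Delta)\le C$ in place of (1).

We shall also use
$$\int_0^\Delta J(T)\,dT\le6\Delta J(\Delta)\qquad\text{if }K\ge2.\tag{12}$$
Indeed, in this case $D\ge1$, so for $h^2\le T\le\Delta$,
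$$\omega_\Delta(h^2)-\omega_T(h^2)\le2(h^2/T)^{D/2}\sqrt{T\Delta}\le2\sqrt{\Delta/T}\,\omega_T(h^2).$$
Hence $J(T)\le3\sqrt{\Delta/T}\,J(\Delta)$. This extends to all $T\le\Delta$, because $J$ increases on $(0,h^2]$, and (12) follows.

(2) *A larger experiment.* In each sampling interval, consider the family of every particle present at its start. Consider also the family of every immigrant that has a survivor at its end. For each of these families we reveal the shape $\mathbf t$ of the ordered family tree and the positions $y$ of the survivors. The times and places of all events stay hidden. These data determine the configurations and the ancestry.

A shape consists of a root, $N$ branching events $v$ with $k_v$ children each, and the survivors. It has at most $KN+1$ edges, and there are at most $C^N$ shapes with $N$ events.

Identify the interval with $[0,\Delta]$. For a root at time $s$ and place $x$, the density of $(\mathbf t,y)$ is
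$$f_{\mathbf t}(s,x,y)=\int\prod_{\text{edges }(v,v')}P^\kappa_{t_{v'}-t_v}(z_v,z_{v'})\prod_{\text{events }v}(\kappa p_{k_v})(z_v)\,dz_v\,dt_v.\tag{13}$$
Here times increase along edges and equal $\Delta$ at the survivors. A particle present at the start has density $f_{\mathbf t}(0,x,y)$. The revealed immigrant families form an independent Poisson process with intensity $\int_0^\Delta\!\int f_{\mathbf t}(s,x,y)\,\pi(dx)\,ds$.

(3) *The information in one shape.* Let $f$ be either of these two functions, and let $\dot f$ be its derivative at $\kappa\in\mathcal H$ in the direction $\psi$ of section 3.2. We claim that
$$\int\dot f^2/f\le C^{N+1}\Delta^{(N-2)^+}J(\Delta).\tag{14}$$
The integral is over $(x,y)$ for an initial particle and over $y$ for an immigrant.

The derivative of (13) has one term for each event and one for each edge. By the Cauchy–Schwarz inequality, it suffices to prove (14) for each term separately.

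*Event terms.* Fix an event $v$. Let $T$ be the time from its parent to its earliest child, or to $\Delta$ if $k_v=0$. Integrating first over $(t_v,z_v)$ produces the function $F^\psi$ of lemma 3, with $k=k_v$ and $p=p_{k_v}$, evaluated at the positions of the neighbours of $v$.

Let $\Pi$ be the product of the remaining factors. The term equals $\int F^\psi\Pi$, and $f\ge\kappa_-\int F^1\Pi$. Therefore
$$\frac{(\int F^\psi\Pi)^2}f\le\frac1{\kappa_-}\int\frac{(F^\psi)^2}{F^1}\,\Pi .$$

Now integrate over all positions. Removing $v$ splits the tree into components, each containing exactly one neighbour of $v$. Bound the kernels in $\Pi$ by Gaussian densities, and $\kappa$ and the density of $\pi$ by constants. The positions other than the neighbours then integrate to at most $C^{N+1}$. By lemma 3, the positions of the neighbours give $CJ(T)$.

It remains to integrate over the other times. For an initial particle with $N=1$ there are none, and $T=\Delta$. In every other case the tree has either two events, or one event and a survivor, so $K\ge2$.

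In those cases, split according to which child is earliest, and take $T$ as one of the integration variables. At least $(N-2)^+$ other time variables remain, each confined to $[0,\Delta]$. By (12), the integral is at most $C\Delta^{(N-2)^+}J(\Delta)$.

*Edge terms.* For an edge of duration $T$, take $k=1$ and $p=1$ in lemma 3. Then $\dot P^\kappa_T=-F^\psi$ and $F^1=TP_T^\kappa$, so
$$\iint(\dot P^\kappa_T)^2/P^\kappa_T\le CTJ(T)\le CJ(\Delta).$$
The same Cauchy–Schwarz argument bounds the contribution of the edge by $C^{N+1}\Delta^NJ(\Delta)$. This proves (14).

(4) *The total information.* For small $\Delta_0$, the sum of (14) over all shapes is at most $CJ(\Delta)$. The bound $|\dot f|\le C(N+1)f$ and the same count of shapes justify differentiation under sums and integrals.

Given the past, the families in one interval are independent and the score of the interval is centred. The mean density of the particles present at its start is at most $\bar m\le C$. The Fisher information of the larger experiment in the direction $\psi$ therefore satisfies
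$$\mathcal I_\kappa(\psi)\le CnJ(\Delta)\le Ch^{-2\beta}\qquad\text{for every }\kappa\in\mathcal H.\tag{15}$$

(5) *Conclusion.* Choose $N_h\ge ch^{-d}$ disjoint balls of radius $h$ in $I$, with corresponding bumps $\psi_j$. For a small constant $\varepsilon$, all the functions
$$\kappa_\theta=\frac{\kappa_-+\kappa_+}2+\varepsilon h^\beta\sum_j\theta_j\psi_j,\qquad\theta\in[0,1]^{N_h},$$
belong to $\mathcal H$.

Integrate the derivative of the likelihood along an edge of the cube $[0,1]^{N_h}$. By (15), the total variation distance between the laws at its two ends is at most
$$\tfrac12\,\varepsilon h^\beta\sup_{\kappa\in\mathcal H}\mathcal I_\kappa(\psi_j)^{1/2}\le C\varepsilon ,$$
which is at most $1/2$ for small $\varepsilon$.

Assouad's lemma (Tsybakov, 2009, th. 2.12) then shows that every estimator of $\theta\in\{0,1\}^{N_h}$ has maximal expected Hamming loss at least $N_h/4$. Estimate $\theta_j$ by the value that best fits $\tilde\kappa$ in $L^2$ on the $j$th ball. Each error forces a squared loss of at least $c\varepsilon^2h^{2\beta+d}$ on that ball. The maximal risk is therefore at least $cN_hh^{2\beta+d}\ge ch^{2\beta}$. ∎

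## 5. Concluding remarks

Under our assumptions, the rate of Höpfner *et al.* (2002) survives discrete sampling exactly as long as the displacement $\sqrt\Delta$ between observations is at most of the order of their bandwidth $t^{-1/(2\beta+1)}$. For sparser observations, reproduction improves the rate by a power of $h/\sqrt\Delta$, whereas knowledge of ancestry does not improve it.

Our constants are not uniform as $p_K\to0$. The estimator uses $\beta$, and we make no claim about its computational cost. Adaptation, an unknown motion, unbounded litters and $\beta<1$ are not treated here.

## 6. Appendix

*Proof of lemma 1.* By Girsanov's theorem, $P_s^V(x,y)=e^{U(y)-U(x)}\tilde P_s(x,y)$. Here $\tilde P$ is the symmetric Feynman–Kac kernel of Brownian motion with the bounded Lipschitz potential $\tilde V=V+\frac12(|b|^2+\operatorname{div}b)$. In particular,
$$e^{-C(s+|x-y|)}\le P_s^V(x,y)/g_s(y-x)\le e^{C(s+|x-y|)}\qquad\text{for all }s>0.\tag{16}$$
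For $s\le1$, the exponential factors are absorbed by an arbitrarily small change of variance. This gives the first two bounds.

For the derivatives, use
$$\tilde P_s(x,y)=g_s(y-x)-\int_0^s\!\!\int g_{s-u}(z-x)\,\tilde V(z)\tilde P_u(z,y)\,dz\,du .$$
One differentiation in $x$ gives the first-order bound. For the second-order bound, move one derivative onto $\tilde V\tilde P_u(\cdot,y)$, and note that $\int_0^s(s-u)^{-1/2}u^{-1/2}du$ is a constant. Symmetry gives the derivatives in $y$, and the backward equation gives the time derivative. ∎

*Proof of lemma 2.* The stationary process is the superposition of the families of all past immigrants.

(a) By lemma 1 and $M_s1\le e^{-\gamma s}$, the density of $\pi M_s$ is at most $Ce^{-\gamma s}$. The lower bound follows from lemma 1 with $s\in[1/2,1]$.

(b) The number of living families is Poisson with mean at most $\pi(1)/\gamma$, so $m(\{\emptyset\})\ge c$. Consider the event that there is only one living family and that its founder has not branched. It gives
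$$m(E_Q)\ge m(\{\emptyset\})\int_0^\infty\pi(P^\kappa_s1_Q)\,ds .$$
Now apply (16) for $s\in[1+|x_Q|,\,2+|x_Q|]$.

(c) Couple the process started from one particle with the stationary process, using the same immigrant families. The two agree once the initial families have died out. This has failed to happen by time $s$ with probability at most $Ce^{-\gamma s}$. Hence
$$\operatorname{Cov}\big(1_{E_Q}(\varphi_0),1_{E_Q}(\varphi_s)\big)\le Cm(E_Q)e^{-\gamma s}.$$
The number of visits to $E_Q$ thus has mean $nm(E_Q)$ and variance at most $Cnm(E_Q)/\Delta$. If it is less than $n_Q$, then by (b) it is less than half its mean. Chebyshev's inequality gives the claim. ∎

*Proof of lemma 5.* Let $\kappa$ be the true rate. The weight $w_i$ is known at time $i\Delta$, so $Z^\kappa(a)$ is a sum of martingale differences. Only cubes within distance $1$ of $a$ contribute. By (i) and (1),
$$\mathbb E^\kappa|Z^\kappa(a)|^2\le\sum_Q\frac{\ell^{2d}}{n_Q}\sup_{x\in Q}\operatorname{Var}^\kappa_xY_a\le C_\eta e^{\alpha_0|a|}h^{2\beta},$$
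where in case II the variances of the two components are added.

Call $Q$ *short* if it has fewer than $n_Q$ visits. The measure $\hat\mu$ with mass $w_i$ at $X_i$ gives mass $\ell^d$ to every other cube. Complete it to a grid measure $\mu$ by adding mass in the short cubes. For every $\kappa'\in\mathcal H$,
$$|(\mu-\hat\mu)(\Psi_a^\kappa-\Psi_a^{\kappa'})|\le\Xi(a):=\sum_{Q\text{ short}}\ell^d\sup_QF_a,\qquad F_a=\sup_{\kappa'\in\mathcal H}|\Psi_a^\kappa-\Psi_a^{\kappa'}| .$$
In section 4.2, condition (ii) is obtained from pointwise bounds that do not depend on $\kappa'$, and we use it in this form: $[F_a]^2\le C_\eta th^{2\beta+d}$. The Cauchy–Schwarz inequality and lemma 2(c) give
$$\mathbb E^\kappa\Xi(a)^2\le\frac{C[F_a]^2e^{\alpha_0|a|}}{t\ell^d}\le C_\eta e^{\alpha_0|a|}h^{2\beta}.$$

Finally, $\hat\mu(\Psi^\kappa-\Psi^{\hat\kappa})=Z^{\hat\kappa}-Z^\kappa$, and this has norm at most $2\|Z^\kappa\|+h^\beta$. Apply (iii) with $\kappa'=\hat\kappa$. For small $\eta$, the term $C\sqrt\eta\,\|\delta^*\|$ is absorbed by (7), which leaves
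$$\|\hat\kappa-\kappa\|\le C_\eta\big(\|Z^\kappa\|+\|\Xi\|+h^\beta\big).$$
Since $\alpha>\alpha_0$, the right side has second moment at most $C_\eta h^{2\beta}$. The weight $e^{-\alpha|a|}$ is bounded below on $I$, and the lemma follows. ∎
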